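# Identifiability in experimental design for composites: impedance tomography determines the fiber orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary measurements determine an anisotropic conductivity at best up to a change of variables. It is therefore unclear whether any electrical impedance tomography experiment can recover a freely varying fiber orientation. We prove that in three dimensions, when the principal conductivities are known, this ambiguity disappears for every smooth laminate without trapped fibers, however its plies are curved. It also disappears for generic fiber fields, laminated or not. Combined with the recent solution of the smooth anisotropic Calderón problem, this gives global uniqueness, in the generic case from one boundary patch. It follows that finitely many electrode measurements identify any analytic family of such laminates, and we find the growth of their expected information gain. Three examples complete the picture. In the first, three voltage patterns determine a flat laminate among all measurable orientation fields. The second exhibits distinct smooth fiber fields with identical data. The third shows that in two dimensions a smooth fiber angle is identifiable if and only if it is harmonic.

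**Keywords:** Bayesian experimental design, identifiability, anisotropic Calderón problem, electrical impedance tomography, composite materials.

**AMS subject classification:** 35R30, 62K05, 74E30.

## 1. Introduction

This work asks whether electrical impedance tomography (EIT) can determine the orientation of a known anisotropic material. Beck, Dia, Espath, Long and Tempone [1] optimize electrode positions in the complete electrode model [2] to learn the fiber angles of a two-ply laminate. Their Laplace-based estimators of the expected information gain presuppose a posterior that concentrates at one point. Real plies are draped and wrinkled, so the unknown is a field of directions. If two such fields give the same data, no design and no number of repetitions can separate them.

The known obstruction is due to Tartar [3]: a diffeomorphism that fixes the boundary changes the conductivity but not the data. In dimensions three and higher it is the only obstruction for real-analytic conductivities [4], and a recent preprint establishes this for smooth ones [5]. These theorems do not recover the fibers, because the diffeomorphism may turn them.

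Several kinds of prior knowledge have been used to remove the obstruction. They include a known conformal class [6], a known monotone one-parameter family [7], known eigenvectors [8], and piecewise constant layers with non-flat interfaces [9]. A composite presents a different case: the eigenvalues are known and the eigenvectors vary freely. Monotonicity is unavailable, since distinct symmetric matrices with equal eigenvalues are never ordered. We know of no earlier global uniqueness theorem for this problem in the smooth class.

We show that the displacement of a diffeomorphism that preserves the material solves an exact linear system of transport equations. For a laminate, the system can be integrated ply by ply. The closest earlier work is that of DeTurck and Yang [10] and Gevirtz [11], who found a diagonal hyperbolic structure in the local existence problem for maps with prescribed distinct principal strains. Here we need global uniqueness, with repeated eigenvalues and Dirichlet data only. Such data leave a mirror ambiguity at the surface, analogous to crystal twinning [12], and we exclude it with a transport equation on the boundary.

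Section 2 describes the model and states the result we use from [5]. Section 3 contains the theorems for laminates and for general anisotropic materials. Section 4 treats generic fiber fields, Section 5 draws the consequences for Bayesian design, and Section 6 gives three examples. The longer proofs are in the appendices.

## 2. Problem setting

### 2.1. Mathematical model

Let $D\subset\mathbb R^n$ be a bounded connected domain with smooth boundary and outward normal $\nu$. Smooth always means $C^\infty$ up to the boundary. For a bounded, symmetric, uniformly positive definite conductivity $\sigma$, the Dirichlet-to-Neumann map is defined by

$$
\langle\Lambda_\sigma f,f\rangle=\min\Big\{\int_D\sigma\nabla u\cdot\nabla u:\ u\in H^1(D),\ u|_{\partial D}=f\Big\}.
$$

A *material* is a fixed list of positive eigenvalues. Two conductivities are *of the same material* if both have these eigenvalues at every point. The main case is a fiber-reinforced material,

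$$
\sigma_v=\sigma_\perp\mathrm{Id}+(\sigma_\parallel-\sigma_\perp)\,v\otimes v,\qquad |v|=1,\qquad \sigma_\parallel\ne\sigma_\perp .
\tag{1}
$$

The values in [1] are $\sigma_\parallel=0.05$ and $\sigma_\perp=10^{-3}$. The *fibers* are the integral curves of $v$. A fiber is *trapped* if it stays in $\overline D$ for all time.

### 2.2. Changes of variables

Let $\Phi$ be a diffeomorphism of $\overline D$ with Jacobian matrix $F$, and put

$$
\Phi_*\sigma=\frac{F\sigma F^T}{|\det F|}\circ\Phi^{-1}.
$$

If $\Phi$ fixes $\partial D$ pointwise, then $\Lambda_{\Phi_*\sigma}=\Lambda_\sigma$. The converse is the following theorem, which we state for conductivities through the metric $(\det\sigma)^{1/(n-2)}\sigma^{-1}$.

**Theorem A** ([5]). *Let $n\ge3$, let $\sigma,\tilde\sigma$ be smooth, and let $\Gamma\subset\partial D$ be open and nonempty. If $\langle\Lambda_\sigma f,f\rangle=\langle\Lambda_{\tilde\sigma}f,f\rangle$ for all smooth $f$ supported in $\Gamma$, then $\tilde\sigma=\Phi_*\sigma$ for a diffeomorphism $\Phi$ of $\overline D$ that fixes $\Gamma$ pointwise.*

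We call a smooth $\sigma$ *rigid relative to $\Gamma$* if the identity is the only diffeomorphism fixing $\Gamma$ pointwise for which $\Phi_*\sigma$ is of the same material. We call it *determined from $\Gamma$* if no other smooth conductivity of that material has the same data on $\Gamma$.

By Theorem A, rigid implies determined. This implication is our only use of [5]. For real-analytic boundaries and conductivities it follows from [4]. The rigidity statements below, and all of Section 6, use neither result.

If $n\ge3$ and $\tilde\sigma=\Phi_*\sigma$ is of the same material as $\sigma$, taking determinants gives $|\det F|=1$. Hence

$$
F\sigma F^T=\tilde\sigma\circ\Phi .
\tag{2}
$$

## 3. Uniqueness for laminates

### 3.1. Unstretched directions

Write $X=\Phi-\mathrm{id}$. A vector field $\xi$ is *unstretched* if $|F\xi|=|\xi|$. For $\eta=\xi+F\xi$ we have $|F\xi|^2-|\xi|^2=\eta\cdot\partial_\xi X$, a factorization familiar from the theory of isometric surfaces. Every unstretched field therefore satisfies

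$$
\partial_\xi(\eta\cdot X)=(\partial_\xi\eta)\cdot X .
\tag{3}
$$

No term has been neglected in (3). Near a point where $F=\mathrm{Id}$, a frame of unstretched fields thus gives a closed linear system for $X$. We will obtain such frames from (2).

### 3.2. Fiber-reinforced laminates

A smooth unit field $v$ on $\overline D\subset\mathbb R^3$ is a *laminate* if there is a smooth function $\rho$ on $\overline D$ with

$$
\nabla\rho\neq0,\qquad v\cdot\nabla\rho=0 .
$$

The level sets of $\rho$ are the plies.

**Theorem 1.** *Let $v$ be a laminate. Assume that either*

*(a) no fiber is trapped, or*

*(b) the plies are equidistant, that is, $|\nabla\rho|=1$, and $\sigma_\parallel>\sigma_\perp$.*

*Then $\sigma_v$ is rigid relative to $\partial D$, and hence determined from $\partial D$.*

The proof is in Appendices A and B. The competing conductivity need not be a laminate, be close to $\sigma_v$, or agree with it on the boundary. The plies need not be known.

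Case (a) includes the following fields.

- Every field $v=(\cos\theta(x),0,\sin\theta(x))$ with $\theta$ smooth. Take $\rho=x_2$ and extend $\theta$ to $\mathbb R^3$. By the Poincaré–Bendixson theorem, a nowhere vanishing field on a plane has no bounded orbit.
- Every draped or wrinkled version of such a field, since the hypotheses are preserved when the fibers are carried by a diffeomorphism.
- Every field with $v\cdot e>0$ on $\overline D$ for a fixed unit vector $e$. Extend $v$ with this property, equal to $e$ far away. Each fiber then meets $e^\perp$ exactly once, and a coordinate of the intersection point serves as $\rho$.

Case (b) allows closed fibers, as in a filament-wound pipe.

### 3.3. General anisotropic materials

The next result allows any material, including an orthotropic one with three distinct conductivities.

**Theorem 2.** *Let $n\ge3$, and let $\sigma,\tilde\sigma$ be smooth and of the same material. Suppose there is a smooth $h$ on $\overline D$ such that $\nabla h(x)$ is never orthogonal to an eigenspace of $\sigma(x)$. Suppose also that $\sigma=\tilde\sigma$ at the local minima of $h$ on $\overline D$, all of which lie on $\partial D$.*

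*If $\tilde\sigma=\Phi_*\sigma$ with $\Phi$ fixing $\partial D$ pointwise, then $\Phi=\mathrm{id}$. Consequently, $\Lambda_\sigma=\Lambda_{\tilde\sigma}$ implies $\sigma=\tilde\sigma$.*

The proof is in Appendix C. In $\mathbb R^3$, if the principal axes stay within $35^\circ$ of the coordinate axes, one may take $h=x_1+x_2+x_3$. For a strictly convex body it then suffices to know the orientation at one surface point.

## 4. Uniqueness for generic fiber fields

For a typical fiber field, no geometric hypothesis is needed and one patch suffices. Let $j^9v(x)$ denote the jet of order nine of $v$ at $x$. These jets of unit fields on $\mathbb R^3$ form a manifold of dimension $2\binom{12}{3}=440$.

**Theorem 3.** *There is a $\sigma$-compact null set $Z$ of such jets, depending only on $\sigma_\parallel/\sigma_\perp$, with the following property. If $v$ is smooth on $\overline D\subset\mathbb R^3$ and $j^9v(x)\notin Z$ for a dense set of $x\in D$, then $\sigma_v$ is rigid relative to every nonempty open $\Gamma\subset\partial D$. Hence it is determined from every such $\Gamma$.*

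The proof is in Appendix D. To see how large this class is, fix a countable dense set of points. The jet at each of them can be perturbed freely, and $Z$ is a countable union of compact nowhere dense sets. So the hypothesis holds on a residual set of smooth fields.

It also holds almost surely under any prior for which each $j^9v(x)$ has a density. An example is

$$
v=(\cos\theta_1\cos\theta_2,\ \sin\theta_2,\ \sin\theta_1\cos\theta_2),
\tag{4}
$$

where $\theta_1,\theta_2$ are independent, nonzero, smooth stationary Gaussian fields with spectral densities.

## 5. Bayesian experimental design

### 5.1. Electrode measurements

Let $\mathcal N_\sigma$ be the inverse of $\Lambda_\sigma$ on mean-free currents. In the complete electrode model with electrodes $E_l$, contact impedance $z>0$ and currents $I_l$, the voltages $U_l$ satisfy

$$
\sum_lI_lU_l=\min\Big\{\langle f,\mathcal N_\sigma f\rangle+z\|f\|_{L^2(\partial D)}^2:\ f=0\text{ off }\bigcup_lE_l,\ \int_{E_l}f=I_l\Big\}.
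\tag{5}
$$

Indeed, the Euler–Lagrange equation is the electrode condition $u+zf=U_l$ on $E_l$.

Fix a sequence of electrode arrays whose largest electrode diameter and uncovered area tend to zero. Let $g_1(\sigma),g_2(\sigma),\dots$ list the voltages between two electrodes carrying a unit current, over all pairs in all arrays.

These numbers determine $\Lambda_\sigma$ (compare [13]). By polarization they determine (5) for all currents. Given a smooth mean-free $f_0$, restrict it to the electrodes, subtract its mean there, and use the resulting currents. This trial function tends to $f_0$ in $L^2$. The minimizers in (5) are bounded in $L^2$ and have the same integrals over the shrinking electrodes, so they tend weakly to $f_0$. By lower semicontinuity, (5) tends to $\langle f_0,\mathcal N_\sigma f_0\rangle+z\|f_0\|^2$.

### 5.2. Expected information gain

As in [1], consider $N_e$ repetitions $y_i=g(\theta)+\epsilon_i$ with independent, identically distributed, nondegenerate Gaussian errors. The expected information gain $I$ is the mutual information of $\theta$ and $(y_1,\dots,y_{N_e})$.

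**Proposition 1.**

*(i) Let $\theta$ be uniform on $[-1,1]^d$. Let $\theta\mapsto\sigma_\theta\in L^\infty$ be real-analytic near this cube and injective on it, with every $\sigma_\theta$ a laminate of one fixed material satisfying Theorem 1. Then for some finite $q$, the map $g=(g_1,\dots,g_q)$ is injective on the cube, its Jacobian has rank $d$ almost everywhere, and*

$$
I=\Big(\frac d2+o(1)\Big)\log N_e\qquad(N_e\to\infty).
$$

*(ii) Let $v$ have the prior (4). In each repetition, draw an index $j$ from a fixed law of full support and observe $j$ and $g_j(\sigma_v)+\epsilon$. Then almost surely the posterior converges weakly to the point mass at the true conductivity, for the uniform topology.*

The proof is in Appendix E. Part (i) supplies the two properties behind the Laplace approximation in [1]: a unique minimizer of the noiseless misfit and an invertible Gauss–Newton matrix.

## 6. Examples

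### 6.1. Example 1: Flat laminates with jumps

For the flat laminates of [1], smoothness can be dropped entirely. Let $Q(\theta)$ be the rotation about the $x_2$ axis and put

$$
\sigma(x)=Q(\theta(x_2))^T\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)\,Q(\theta(x_2)),\qquad \sigma_2\le\min(\sigma_1,\sigma_3),
$$

with $\theta$ measurable. Here $D$ may be any bounded Lipschitz domain.

**Proposition 2.** *If $\tilde\sigma$ is measurable and of the same material, and $\Lambda_{\tilde\sigma}x_i=\Lambda_\sigma x_i$ for $i=1,2,3$, then $\tilde\sigma=\sigma$ almost everywhere.*

The argument rests on the equality case of the arithmetic-mean bound for polycrystals; see [14].

*Proof.* Since $\sigma$ depends only on $x_2$ and $\sigma e_2$ is constant, each $x_i$ solves the conductivity equation for $\sigma$. Thus

$$
\int_D\sigma_{ii}=\langle\Lambda_{\tilde\sigma}x_i,x_i\rangle\le\int_D\tilde\sigma_{ii}.
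$$

The traces of $\sigma$ and $\tilde\sigma$ agree, so all three inequalities are equalities. Hence each $x_i$ also solves the equation for $\tilde\sigma$, and equality of the boundary currents gives

$$
\int_D(\tilde\sigma-\sigma)e_i\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1(D).
$$

Take $i=2$ and $\varphi=x_2$. Since $\tilde\sigma\ge\sigma_2\mathrm{Id}$, we get $\tilde\sigma e_2=\sigma_2e_2$ almost everywhere.

Next take $i,j\in\{1,3\}$ and $\varphi=x_j\psi(x_2)$. This gives $\int_D(\tilde\sigma-\sigma)_{ij}\psi(x_2)=0$ for smooth $\psi$, and by approximation for bounded measurable $\psi$. Choosing $\psi=\sigma_{ij}$ and summing, we obtain $\int_D(\tilde\sigma-\sigma):\sigma=0$. The two matrices have equal Frobenius norms, so $\int_D|\tilde\sigma-\sigma|^2=0$. ∎

### 6.2. Example 2: Indistinguishable fiber fields

Uniqueness fails for some smooth fields. Put $c=\sigma_\perp/\sigma_\parallel-1$, so that $c>-1$ and $c\ne0$. Let $w(x)$ be the fiber direction of $\tilde\sigma$ at $\Phi(x)$. Inverting (2) shows that it is equivalent to

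$$
F^T(\mathrm{Id}+c\,w\otimes w)F=\mathrm{Id}+c\,v\otimes v .
\tag{6}
$$

In cylindrical coordinates, let $\Phi(r,\phi,x_3)=(r,\phi+\tau(r,x_3),x_3)$. In the cylindrical frames at $x$ and $\Phi(x)$, we have $F=\mathrm{Id}+e_\phi\otimes p$ with $p=r\nabla\tau$. Consider axisymmetric unit fields

$$
v=\gamma e_\phi+u,\qquad w=\gamma e_\phi-u,\qquad u\perp e_\phi,\qquad p=\frac{2c\gamma}{1+c\gamma^2}\,u .
\tag{7}
$$

Then $\beta=F^Tw=\gamma e_\phi+\gamma p-u$, and $p=c\gamma(2u-\gamma p)$. Therefore

$$
c(v\otimes v-\beta\otimes\beta)=e_\phi\otimes p+p\otimes e_\phi+p\otimes p=F^TF-\mathrm{Id},
$$

which is (6). If $\tau$ has compact support in $D$, the two fields give the same Dirichlet-to-Neumann map, and by (5) the same electrode data. Their conductivities differ wherever $p\ne0$. There are two ways to solve (7) for small $\tau$.

*A hoop-wound ring.* Let $D$ be a solid torus around the axis and $\gamma=\sqrt{1-|u|^2}$. The map $u\mapsto p$ is a local diffeomorphism at zero, so it defines a smooth $u$. We obtain indistinguishable pairs arbitrarily close to the hoop winding $e_\phi$.

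*A radially reinforced shell.* Let $D=\{1<|x|<2\}$, $\tau=\tau(|x|)$ and $u=\sqrt{1-\gamma^2}\,x/|x|$. Then (7) defines $\gamma$ as an odd analytic function of $r\tau'$, so $v$ and $w$ are smooth across the axis. Every fiber runs from the inner sphere to the outer one. Thus the laminate hypothesis cannot be removed from Theorem 1(a).

### 6.3. Example 3: A thin sheet

Let $D\subset\mathbb R^2$ be simply connected, and let $\sigma_\theta$ be given by (1) with $v=(\cos\theta,\sin\theta)$. This models one ply with electrodes on its edge, and differs from the vertical cross-section computed in [1]. Replacing $\theta$ by $\theta+\pi/2$ and exchanging the two conductivities if necessary, assume $\sigma_\parallel>\sigma_\perp$.

**Theorem 4.** *For smooth $\theta$, the conductivity $\sigma_\theta$ is determined from $\partial D$ if and only if $\Delta\theta=0$ in $D$. More precisely:*

*(i) If $\theta$ is harmonic, there are a voltage $f$ and a constant $C$ such that every measurable $\tilde\theta$ satisfies*

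$$
\int_D\sin^2(\tilde\theta-\theta)\le C\,\langle(\Lambda_{\sigma_\theta}-\Lambda_{\sigma_{\tilde\theta}})f,f\rangle .
$$

*(ii) If $\Delta\theta$ has no zero on a closed disk $B\subset D$, then every $C^\infty$ neighborhood of $\sigma_\theta$ contains uncountably many conductivities of the same material that equal $\sigma_\theta$ outside $B$ and have the same data.*

The proof is in Appendix F. Part (i) is an energy version of the Grötzsch–Teichmüller extremality argument [15]. Part (ii) uses Gromov's idea of inverting an underdetermined operator by a differential operator [16]. The contrast with Theorem 3 arises because planar changes of variables preserve $\det\sigma$ automatically.

## Conclusion

Known principal conductivities remove the change-of-variables ambiguity of three-dimensional EIT for laminates without trapped fibers and for generic fiber fields. With Theorem A, these fields are determined by boundary data. In the plane, only harmonic fiber angles are determined.

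We have not obtained a stability rate in three dimensions, or treated curved plies with jumps. We also leave open whether a laminate with trapped fibers can fail to be determined when condition (b) of Theorem 1 does not hold.

## Appendix A. The first point of the support

Let $\Phi$ fix $\partial D$ pointwise, and let $S\subset\overline D$ be the closure of $\{X\ne0\}$.

**Lemma 1.** *Suppose that $S\ne\emptyset$ and that a smooth function $h$ attains its minimum over $S$ at $x_0$, with $\nabla h(x_0)\ne0$.*

*(i) If $F(x_0)\ne\mathrm{Id}$, then $x_0$ is a local minimum of $h$ on $\overline D$. In particular, $x_0\in\partial D$ and $\nabla h(x_0)$ is parallel to $\nu(x_0)$.*

*(ii) If $F(x_0)=\mathrm{Id}$, there is no smooth frame $\xi_1,\dots,\xi_n$ of unstretched fields near $x_0$ in $\overline D$ with $\xi_i\cdot\nabla h(x_0)\ne0$ for all $i$.*

*Proof.* The set $\{F\ne\mathrm{Id}\}$ is relatively open in $\overline D$ and contained in $S$. This proves (i).

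For (ii), suppose that such a frame exists. Replace $h$ by $h-h(x_0)+|x-x_0|^2$, so that

$$
h(x)\ge|x-x_0|^2\qquad\text{on }S.
$$

Choose $r>0$ so that on $\overline D\cap\overline B(x_0,r)$ the numbers $\xi_i\cdot\nabla h$ do not vanish and the vectors $\eta_i=\xi_i+F\xi_i$ are independent. Rescale the fields so that $\xi_i\cdot\nabla h=1$. Put

$$
M(t)=\sup\{|X(x)|:\ x\in\overline D,\ h(x)\le t\},\qquad 0\le t<r^2 .
$$

Take $x$ with $X(x)\ne0$ and $h(x)\le t$, and follow the integral curve of $\xi_i$ backward from $x$. As long as $X\neq0$, the curve stays in $D\cap\overline B(x_0,\sqrt t)$, and $h$ decreases at unit rate while remaining nonnegative. The curve therefore reaches a zero of $X$ within time $h(x)$. Integrating (3) from that zero gives

$$
|\eta_i\cdot X(x)|\le C\int_0^tM(s)\,ds .
$$

The $\eta_i$ form a frame, so $M(t)\le C'\int_0^tM(s)\,ds$. Gronwall's inequality gives $M=0$ on $[0,r^2)$. Thus $X$ vanishes near $x_0$, which contradicts $x_0\in S$. ∎

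## Appendix B. Proof of Theorem 1

Let $\Phi$ fix $\partial D$ pointwise and satisfy (6). The vector $w$ is defined up to sign and can be chosen smooth locally.

### B.1. A frame of unstretched fields

Put $\beta=F^Tw$ and $W=F^{-1}w$. By (6),

$$
|F\xi|^2-|\xi|^2=c\,\big((v-\beta)\cdot\xi\big)\big((v+\beta)\cdot\xi\big).
\tag{B.1}
$$

Evaluating (6) on the pair $(v,W)$ gives $(1+c)\,\beta\cdot v=(1+c)\,v\cdot W$. Also $v\cdot v=\beta\cdot W=1$. Hence $(v-\beta)\cdot(v+W)=0$. It follows that

$$
V=v+W\quad\text{and every field orthogonal to }v+\beta\quad\text{are unstretched.}
\tag{B.2}
$$

At a point where $F=\mathrm{Id}$, we can choose the sign so that $w=v$. There $V=v+\beta=2v$. If $\nabla h$ is neither parallel nor orthogonal to $v$ at that point, then $v^\perp$ has a basis of vectors not orthogonal to $\nabla h$. Extending this basis to sections of $(v+\beta)^\perp$ and adding $V$ gives a frame of the kind described in Lemma 1(ii).

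### B.2. Mirror images on the boundary

On $\partial D$, write $v=v_T+v_\nu\nu$ with $v_T$ tangential. Let

$$
\mathcal T=\{x\in\partial D:\ F(x)\ne\mathrm{Id}\}.
$$

**Lemma 2.** *If no fiber is trapped, then $v_\nu$ has no zero on $\overline{\mathcal T}$.*

*Proof.* Since $\Phi$ fixes the boundary, $F=\mathrm{Id}+a\otimes\nu$ there, for a smooth vector field $a$. The determinant $1+a\cdot\nu$ is positive, because $\Phi$ preserves $D$, and it has modulus one. Thus $a\cdot\nu=0$.

Restricting (6) to tangent vectors gives $w_T=\pm v_T$, and hence $w_\nu=\pm v_\nu$. If $w=\pm v$, then $F$ is an isometry of the form $\mathrm{Id}+c\,v\otimes v$ that fixes a plane and has determinant one, so $F=\mathrm{Id}$. On $\mathcal T$ we therefore have $v_T\ne0$ and $v_\nu\neq0$, and we can choose the sign of $w$ locally so that

$$
w=v_T-v_\nu\nu .
$$

The tangential-normal entries of (6) now read $a=c(2v_\nu-a\cdot v_T)v_T$. Also $W=w+v_\nu a$. Solving for $a$ gives

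$$
a=\frac{2c\,v_\nu}{1+c|v_T|^2}\,v_T,\qquad V=\frac{2(1+c)}{1+c|v_T|^2}\,v_T\qquad\text{on }\mathcal T.
\tag{B.3}
$$

Let $s$ be the signed distance to $\partial D$, with $\nabla s=\nu$ on the boundary. Near $\partial D$ write $X=sY$, where $Y$ is smooth and equals $a$ on $\partial D$. Near a point of $\mathcal T$, the field $V$ is tangent to the boundary, so $\partial_Vs=sb$ with $b$ smooth. The boundary values of $b$ are bounded uniformly over $\mathcal T$, because the first derivatives of $v$ and $\pm W$ are bounded on $\overline D$.

Since $V$ is unstretched,

$$
(2V+\partial_VX)\cdot\partial_VX=0,\qquad \partial_VX=s\,(bY+\partial_VY).
$$

Dividing by $s$ and letting $s\to0$ gives $V\cdot(ba+\partial_Va)=0$ on $\mathcal T$. By (B.3), $a$ is parallel to $V$, so $a\cdot\partial_Va=-b|a|^2$. The factor relating $V$ to $v_T$ is bounded away from zero, and therefore

$$
\big|\partial_{v_T}|a|^2\big|\le C|a|^2 .
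$$

This inequality also holds where $a=0$, so it holds on all of $\partial D$. By Gronwall's inequality, $\mathcal T$ is invariant under the complete flow of $v_T$ on $\partial D$. So is $\overline{\mathcal T}\setminus\mathcal T$.

Suppose that $v_\nu(x)=0$ at some $x\in\overline{\mathcal T}$. Then the whole $v_T$-orbit of $x$ lies in $\overline{\mathcal T}\setminus\mathcal T$. On that set $a=0$, and (B.3) gives $v_\nu v_T=0$ by continuity. The sets $\{v_\nu=0\}$ and $\{v_T=0\}$ are closed and disjoint, so the orbit stays in the first. There $v_T=v$, and the orbit is a trapped fiber. This is a contradiction. ∎

### B.3. Case (a)

If a compact set contains no complete integral curve of a smooth vector field, some smooth function has positive derivative along the field on that set [17, Theorem 6.4.1]. Choose $h_0$ with $v\cdot\nabla h_0>0$ on $\overline D$, and put $h_\varepsilon=\rho+\varepsilon h_0$. For small $\varepsilon>0$, the gradient $\nabla h_\varepsilon$ is nowhere parallel or orthogonal to $v$.

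Suppose that $S\ne\emptyset$, and let $x_\varepsilon$ minimize $h_\varepsilon$ over $S$. By Section B.1 and Lemma 1(ii), $F(x_\varepsilon)\ne\mathrm{Id}$. By Lemma 1(i), $x_\varepsilon\in\mathcal T$ and

$$
|v_\nu(x_\varepsilon)|=\frac{\varepsilon\,v\cdot\nabla h_0}{|\nabla h_\varepsilon|}(x_\varepsilon)\longrightarrow0\qquad(\varepsilon\to0).
$$

This contradicts Lemma 2, since $\overline{\mathcal T}$ is compact. Hence $\Phi=\mathrm{id}$.

### B.4. Case (b)

Let $\tilde\rho=\rho\circ\Phi^{-1}$. By (2),

$$
\sigma_\perp|\nabla\tilde\rho|^2\le\tilde\sigma\nabla\tilde\rho\cdot\nabla\tilde\rho=(\sigma_v\nabla\rho\cdot\nabla\rho)\circ\Phi^{-1}=\sigma_\perp .
\tag{B.4}
$$

The integral curves of $\nabla\rho$ have unit speed, and $\rho$ increases along them at unit rate. Each therefore reaches $\partial D$ in both directions. By (B.4), $\tilde\rho-\rho$ is nonincreasing along such a curve, and it vanishes at both ends. Thus $\tilde\rho=\rho$.

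Equality now holds in (B.4), so $\tilde\sigma\nabla\rho=\sigma_\perp\nabla\rho$. Applying (2) to $\nabla\rho\circ\Phi$ and using $F^T(\nabla\rho\circ\Phi)=\nabla\rho$ gives $F\nabla\rho=\nabla\rho\circ\Phi$. Hence $\Phi$ maps each integral curve of $\nabla\rho$ to an integral curve with the same initial boundary point. By uniqueness for ordinary differential equations, $\Phi=\mathrm{id}$. ∎

## Appendix C. Proof of Theorem 2

Suppose that $S\neq\emptyset$, and let $x_0$ minimize $h$ over $S$. If $F(x_0)\ne\mathrm{Id}$, Lemma 1(i) shows that $x_0\in\partial D$ and $\sigma(x_0)=\tilde\sigma(x_0)$. By (2), $F(x_0)$ is then an isometry of $\sigma(x_0)^{-1}$ that fixes a hyperplane and preserves its two sides. Such an isometry is the identity. So $F(x_0)=\mathrm{Id}$ in any case, and it remains to construct a frame that contradicts Lemma 1(ii).

Put

$$
B=\sigma^{1/2}F^TF\sigma^{1/2},\qquad E=B-\sigma .
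$$

The matrix $B$ has the same eigenvalues as $F\sigma F^T$, which are those of the material. Also $E(x_0)=0$, and a field $\sigma^{1/2}y$ is unstretched exactly when $y\cdot Ey=0$.

Fix an eigenvalue $\lambda$, and let $R$ be the pseudoinverse of $B-\lambda\mathrm{Id}$. It is a fixed polynomial in $B$, so it is smooth. Since $E(x_0)=0$, the implicit function theorem gives a smooth symmetric matrix $T$ near $x_0$ with

$$
R+2T+TET=0 .
$$

Let $y$ be a smooth local section of $\ker(\sigma-\lambda\mathrm{Id})$, and put $p=Ey=(B-\lambda\mathrm{Id})y$. Then $y\cdot Ey=p\cdot Rp$, and so

$$
(y+Tp)\cdot E(y+Tp)=p\cdot(R+2T+TET)p=0 .
$$

Thus $\xi=\sigma^{1/2}(y+Tp)$ is smooth and unstretched, and $\xi(x_0)=\sqrt\lambda\,y(x_0)$.

By hypothesis, each eigenspace of $\sigma(x_0)$ has a basis of vectors not orthogonal to $\nabla h(x_0)$. Extend them to local sections and apply the construction for every $\lambda$. This gives the required frame. ∎

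## Appendix D. Proof of Theorem 3

Let $\Phi$ satisfy (6), and put $C=F^TF$. We show that if $C\ne\mathrm{Id}$ somewhere, then $j^9v$ lies in a fixed null set on some nonempty open set.

**Step 1: $F$ determines $v$ up to finitely many choices.** By (6),

$$
C-\mathrm{Id}=c(v\otimes v-\beta\otimes\beta).
$$

If $\beta=tv$, the identities $\beta\cdot v=v\cdot W$ and $\beta\cdot W=1$ of Section B.1 give $t^2=1$, and then $C=\mathrm{Id}$. So where $C\ne\mathrm{Id}$, the vectors $v$ and $\beta$ are independent and span the range of $C-\mathrm{Id}$. Since $\det C=1$, the eigenvalues of $C$ are $\lambda,1,\lambda^{-1}$ with $\lambda>1$. Let $e_+,e_0,e_-$ be corresponding unit eigenvectors, and write $v=v_+e_++v_-e_-$.

On the plane spanned by $e_\pm$, the matrix $C-\mathrm{Id}$ is invertible, while $C-\mathrm{Id}-c\,v\otimes v$ has rank one. Hence $c\,v\cdot(C-\mathrm{Id})^{-1}v=1$ there, which gives

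$$
c(v_+^2-\lambda v_-^2)=\lambda-1,\qquad v_+^2+v_-^2=1 .
$$

These equations determine $v_\pm^2$ as smooth functions of $\lambda$. Pass to a nonempty connected open set on which each of $v_\pm$ is either nowhere zero or identically zero. Locally on this set, $v=\Psi(F)$, where $\Psi$ belongs to a countable list of smooth functions on open sets of matrices. The list depends only on $c$.

**Step 2: $\Phi$ has few jets.** The matrix $F$ satisfies two equations: $\det C=1$, and the middle eigenvalue of $C$ equals one. Both are smooth near $F$, because the eigenvalues are simple. Their derivatives in the direction $p\otimes\zeta$ are

$$
2\,p\cdot F^{-T}\zeta\qquad\text{and}\qquad 2(\zeta\cdot e_0)\,p\cdot F^{-T}e_0 ,
$$

where we used $Fe_0=F^{-T}e_0$. These are independent linear forms in $p$ if $\zeta$ is neither parallel nor orthogonal to $e_0$.

Choose linear coordinates with $\zeta=\nabla x_1$. After relabeling the components of $\Phi$, the implicit function theorem gives local equations

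$$
\partial_1\Phi_i=H_i(\partial_2\Phi,\partial_3\Phi,\partial_1\Phi_3),\qquad i=1,2,
$$

with $H_i$ smooth. Countably many such charts cover all matrices $F$ under consideration.

Differentiate these equations and induct on the number of $x_1$-derivatives. The 10-jet of $\Phi$ is then a smooth function of the 10-jet of $\Phi_3$ and the 10-jets of $\Phi_1,\Phi_2$ in the variables $x_2,x_3$ alone. The number of these parameters is

$$
\binom{13}{3}+2\binom{12}{2}=418 .
$$

**Step 3: conclusion.** By Steps 1 and 2, on a nonempty open set $j^9v$ lies in one of countably many smooth images of open subsets of $\mathbb R^{418}$. Let $Z$ be the union of all these images. It is $\sigma$-compact, and it is null because $418<440$.

If $j^9v$ avoids $Z$ on a dense set, then $C=\mathrm{Id}$ throughout $D$. Since $D$ is connected, $\Phi$ is a rigid motion. It fixes $\Gamma$ pointwise and preserves the side on which $D$ lies, so it is the identity. ∎

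## Appendix E. Proof of Proposition 1

(i) Each $g_j(\sigma_\theta)$ is real-analytic near the cube, since it is obtained by inverting a coercive operator that depends analytically on $\theta$. By Theorem 1 and Section 5.1, the functions $g_j(\sigma_\theta)-g_j(\sigma_{\theta'})$ all vanish on $[-1,1]^{2d}$ only where $\theta=\theta'$. The ring of real-analytic germs along a compact cube is Noetherian [18], so finitely many of these functions have the same common zeros. This gives an injective $g$.

If every $d\times d$ minor of its Jacobian vanished identically, the constant rank theorem would contradict injectivity. So some minor is a nonzero analytic function, and the rank is $d$ almost everywhere.

For the upper bound on $I$, divide the cube into $O(N_e^{d/2})$ cells of side at most $N_e^{-1/2}$. Since $g$ is Lipschitz, the data laws for two points in one cell have bounded Kullback–Leibler divergence. The chain rule then gives $I\le\frac d2\log N_e+O(1)$.

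For the lower bound, injectivity and full rank show that almost every $\theta$ has a constant $c_\theta>0$ with $|g(\theta')-g(\theta)|\ge c_\theta|\theta'-\theta|$ on the whole cube. A least-squares estimator $\hat\theta$ therefore satisfies

$$
|\hat\theta-\theta|\le r_{N_e}:=N_e^{-1/2}\log N_e
$$

with probability tending to one. Under the product of the marginal laws of $\theta$ and the data, this event has probability at most $r_{N_e}^d$. The data processing inequality gives $I\ge(1-o(1))\,d\log(1/r_{N_e})-\log2$.

(ii) By Theorem 3 and Section 5.1, the law of one observation is an injective function of the conductivity on a Borel set of prior probability one. Doob's theorem [19, Theorem 6.9] states that, for independent observations from such an identifiable model, the posterior is consistent at almost every parameter. ∎

## Appendix F. Proof of Theorem 4

(i) Choose $\psi$ so that $\psi-i\theta$ is holomorphic. Let $u$ be the real part of a primitive of $e^{\psi-i\theta}$, and let $f=u|_{\partial D}$. Then $u$ is harmonic and $\nabla u=e^\psi v$. Since $\sigma_\theta\nabla u=\sigma_\parallel\nabla u$, it solves the conductivity equation for $\sigma_\theta$. Using it as a trial function for $\sigma_{\tilde\theta}$ gives

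$$
\langle(\Lambda_{\sigma_\theta}-\Lambda_{\sigma_{\tilde\theta}})f,f\rangle\ge(\sigma_\parallel-\sigma_\perp)\int_De^{2\psi}\sin^2(\tilde\theta-\theta).
$$

The function $\psi$ is smooth on $\overline D$, which proves (i).

(ii) Write $\sigma=\sigma_\theta$. For smooth $X$ supported in $B$ and small in $C^3$, put $\Phi=\mathrm{id}+X$ and

$$
P(X)=\frac{\operatorname{tr}(F\sigma F^T)}{\det F}-\operatorname{tr}\sigma .
$$

In the plane, $\Phi_*\sigma$ has the same determinant as $\sigma$. It is therefore of the same material exactly when $P(X)=0$.

We use the surjective Nash–Moser theorem [20, Theorem III.1.1.3]: a smooth tame map between tame spaces, whose derivatives have a smooth tame family of right inverses, is locally surjective. Smooth functions supported in $B$ form a tame space, and nonlinear differential operators are smooth tame maps [20, Sections II.1.3 and II.2.2].

Let $T$ be the trace-free part of $\Phi_*\sigma$. It is invertible for small $X$. Put $b=T^{-1}\operatorname{div}T$. For a variation $Y\circ\Phi$,

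$$
P'(X)(Y\circ\Phi)=2(T:\nabla Y)\circ\Phi,\qquad T:\nabla Y=\operatorname{div}(TY)-b\cdot TY .
$$

Let $J$ be the counterclockwise rotation by $\pi/2$. For a scalar function $k$, direct differentiation shows that

$$
Y=T^{-1}J(\nabla k-kb)\quad\Longrightarrow\quad T:\nabla Y=k\operatorname{curl}b .
\tag{F.1}
$$

At $X=0$,

$$
T=\frac{\sigma_\parallel-\sigma_\perp}{2}\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix},\qquad b=2(\partial_2\theta,-\partial_1\theta),\qquad\operatorname{curl}b=-2\Delta\theta .
$$

Thus $\operatorname{curl}b$ has no zero on $B$ when $X$ is small in $C^3$, and (F.1) provides a right inverse $R(X)$ of $P'(X)$. By the chain rule, $R(X)$ is a first-order linear differential operator whose coefficients are smooth functions of $x$ and finitely many derivatives of $X$. It preserves supports and forms a smooth tame family.

The operator $R(0)P'(0)$ has a nonzero principal symbol of order two, so it is not the identity. Hence there is a nonzero $X_1$ in the range of $\mathrm{Id}-R(0)P'(0)$, and it satisfies $P'(0)X_1=0$. Let $\ell$ be the evaluation of one component at one point, chosen so that $\ell(X_1)\ne0$. Put

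$$
K(X)=X_1-R(X)P'(X)X_1\in\ker P'(X).
$$

Near $X=0$, the derivative of the map $(P,\ell)$ has the smooth tame right inverse

$$
(f,t)\longmapsto R(X)f+\frac{t-\ell(R(X)f)}{\ell(K(X))}\,K(X).
$$

By local surjectivity, every neighborhood of zero contains, for all sufficiently small $t$, a field $X^t$ with $P(X^t)=0$ and $\ell(X^t)=t$. The corresponding conductivities are of the same material, equal $\sigma$ outside $B$, and have the same data.

They are also pairwise distinct. If $\Phi_*\sigma=\Phi'_*\sigma$ for two of these maps, then $\Phi^{-1}\circ\Phi'$ is holomorphic for the conformal structure of $\sigma^{-1}$. It is the identity outside $B$, and hence everywhere. ∎
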